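\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{\textbf{The high order block RIP condition is sharp for scaled partial Fourier matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}
Mixed $l_2/l_1$ minimization recovers all block $k$-sparse signals when $\delta_{tk}<\sqrt{(t-1)/t}$. For $t\geq 4/3$ this bound is known to be sharp, but the standard extremal matrices have a one-dimensional null space. We prove that the bound remains sharp for constant multiples of row submatrices of the discrete Fourier matrix. Let $k$ be large and $N=Pd$, where $P$ is any integer at least $k^5$ or any power of two at least $k\log^{45}k$. We select $O_{t,\varepsilon}(kd\log^4P)$ rows so that, for every partition into blocks of length at most $d$, the scaled matrix has $\delta_{tk}<\sqrt{(t-1)/t}+\varepsilon$ and recovery fails for some block $k$-sparse signal. If $P\geq k^5$ and all blocks have length $d$, uniform recovery still fails after any $\kappa_t\varepsilon^2kd/\log P$ further linear measurements are added, where $\kappa_t>0$ depends only on $t$. The same statements hold for the bound $t/(4-t)$ when $0<t<4/3$. The case $d=1$ gives these results for ordinary $l_1$ minimization.

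\medskip
\noindent\textbf{Keywords}
block sparsity $\cdot$ block restricted isometry property $\cdot$ partial Fourier matrix $\cdot$ multi-coset sampling $\cdot$ mixed $l_2/l_1$ minimization

\medskip
\noindent\textbf{Mathematics Subject Classification (2020)}
94A12 $\cdot$ 94A20 $\cdot$ 42A61

\section{Introduction}\label{intro}
Compressed sensing asks for the reconstruction of a signal $x\in\R^N$ from data
\begin{equation}\label{model}
y=Ax+z,
\end{equation}
where $A$ has $n\ll N$ rows and $z$ is noise. If $x$ has at most $k$ nonzero entries, this can be done by $l_1$ minimization, provided that $A$ has the restricted isometry property (RIP) of Cand\`es and Tao \cite{CT} with a small enough constant. The largest admissible constant of order $tk$ was found by Cai and Zhang \cite{CZ} for $t\geq4/3$, and by Zhang and Li \cite{ZL} for $0<t<4/3$.

In applications such as the sampling of multi-band signals \cite{FB,ME}, the nonzero entries come in clusters. To describe this, cut $x$ into consecutive blocks $x[1],\ldots,x[M]$ with lengths $\mathcal I=\{d_1,\ldots,d_M\}$, and call $x$ block $k$-sparse if at most $k$ blocks are nonzero. The usual decoder is mixed $l_2/l_1$ minimization,
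\begin{equation}\label{prog}
\min_x\|x\|_{2,1}\quad\text{subject to}\quad\|y-Ax\|_2\leq\varrho,
\end{equation}
where $\|x\|_{2,1}=\sum_i\|x[i]\|_2$ and $\varrho$ bounds the noise. Its analysis rests on the following notion of Eldar and Mishali \cite{EM}.

\begin{Definition}[block RIP]
For $s>0$, the block restricted isometry constant $\delta_s=\delta_{s|\mathcal I}(A)$ is the least $\delta\geq0$ such that
$$(1-\delta)\|x\|_2^2\leq\|Ax\|_2^2\leq(1+\delta)\|x\|_2^2$$
whenever $x$ is block $\lceil s\rceil$-sparse over $\mathcal I$.
\end{Definition}

Eldar and Mishali showed that $\delta_{2k}<\sqrt2-1$ guarantees recovery of all block $k$-sparse signals, and Lin and Li \cite{LL} relaxed this to $\delta_{2k}<0.4931$. The best possible condition is $\delta_{tk}<\delta^*$, where
\begin{equation}\label{star}
\delta^*=\delta^*(t)=\begin{cases}\sqrt{(t-1)/t},&t\geq4/3,\\ t/(4-t),&0<t<4/3.\end{cases}
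\end{equation}
The first case is due to Chen and Li \cite{CL}. The second, for $tk\geq2$, is due to Huang, Wang and Wang \cite{HWW}. Both results apply to complex matrices after separating real and imaginary parts.

The sharpness of \eqref{star} is proved with matrices of the form
\begin{equation}\label{old}
A=\sqrt{1+\delta^*}\,(I-\gamma\gamma^T),\qquad\|\gamma\|_2=1.
\end{equation}
This construction goes back to Davies and Gribonval \cite{DG}. It is used in \cite{CZ,CL,HWW}, and again in the recent work of Zhang \cite{Zh} on the matrix LASSO. Such a matrix has rank $N-1$, and one more measurement makes it injective. Two ways of improving the theorem of Chen and Li therefore remain possible. The constant might be larger for Fourier measurements, which arise in multi-band sampling and for which RIP is a principal tool \cite{CT2,RV}. It might also become larger if a few well chosen measurements could be added to $A$.

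The null space of a partial Fourier matrix is invariant under cyclic shifts. For $t\leq4/3$ this is compatible with \eqref{old}, since $\gamma$ can be the constant vector on $2k$ equal blocks, although the resulting matrix omits only one row. For $t>4/3$ the extremal $\gamma$ has entries of two different magnitudes. A Fourier matrix that annihilates $\gamma$ also annihilates all its shifts and their linear combinations, and these could raise the isometry constant. Work on particular structured matrices does not settle the question. The Dirac comb \cite{DS} gives Fourier matrices with $2k$-sparse null vectors, but then $\delta_{2k}\geq1$. Kaba et al.\ \cite{Ka} describe the recoverable supports for certain partial Fourier matrices. Iverson and Miller \cite{IM} compute exact block isometry constants for highly symmetric ensembles whose compression ratio tends to one.

In this paper we rule out both improvements. For every $t>0$ and all large $k$, we construct constant multiples of partial Fourier matrices with $\delta_{tk}<\delta^*+\varepsilon$ for which \eqref{prog} fails. The signal length is $N=Pd$, where $P\geq k^5$ is arbitrary or $P\geq k\log^{45}k$ is a power of two, and the blocks may have any lengths up to $d$. The rows form a multi-coset sampling pattern, and there are $O_{t,\varepsilon}(kd\log^4P)$ of them. When $P\geq k^5$ and the blocks have length $d$, no choice of $\kappa_t\varepsilon^2kd/\log P$ additional rows restores uniform recovery. To our knowledge these statements are new even for $d=1$ and the classical bound $\delta_{2k}<1/\sqrt2$.

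The idea is to scatter the entries of $\gamma$ at random and then sample frequencies at which its Fourier transform almost vanishes. On sparse vectors, the resulting Gram matrix differs from the identity essentially by the off-diagonal autocorrelation of $\gamma$. A counting argument shows that, on each small support, it is close to a direct sum of principal submatrices of $I-\gamma\gamma^T$.

Section \ref{pre} fixes the notation and proves the lemmas. The main theorems are stated and proved in Section \ref{main}, and Section \ref{con} concludes.

\section{Preliminaries}\label{pre}
Write $e(u)=\exp(2\pi\ii u)$. For a vector $v$ indexed by a cyclic group $\Z_L$ and a nonempty set $\Lambda\subset\Z_L$, put
$$\widehat v(\xi)=\sum_{p\in\Z_L}v_p\,e(p\xi/L),\qquad F_\Lambda v=|\Lambda|^{-1/2}\big(\widehat v(\xi)\big)_{\xi\in\Lambda}.$$
Thus $F_\Lambda$ is a partial Fourier matrix with unit columns. The modulus will be clear from the context. We denote by $\T$ the unit circle with its uniform probability measure, and by $\widehat f(\nu)$, $\nu\in\Z^m$, the Fourier coefficients of a function $f$ on $\T^m$.

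Fix $K\geq1$. Throughout this section, $c\in\R^m$, the integers $s,L$ and the real number $\ell$ satisfy
\begin{gather}
\|c\|_2=1,\qquad\Big|\sum_jc_j\Big|\leq1,\qquad\frac1{K\sqrt m}\leq|c_j|\leq\frac K{\sqrt m},\label{h1}\\
m/K\leq s\leq Km,\qquad\ell\geq\log L,\qquad KL\geq m^4\max\{m,\ell^{44}\}.\label{h2}
\end{gather}
We assume that $m$ is large in terms of $K$. In particular $m\leq L\leq\exp(\ell)$, so $\ell$ is large too. Constants denoted by $C$ or implied by $O(\cdot)$ depend only on $K$, and $o(1)$ tends to zero as $m\to\infty$, uniformly in the other data. Set
$$\theta=\max_{|T|\leq s}\sum_{j\in T}c_j^2,\qquad R=\ell^3,\qquad\beta=\frac{R^2}{1+R^2}.$$
For $\zeta\in\T^m$ define
$$g(\zeta)=\sum_jc_j\zeta_j,\qquad w(\zeta)=Z^{-1}\exp(-R^2|g(\zeta)|^2),$$
where $Z$ is chosen so that $w$ has mean one.

The weight $w$ is concentrated near the zeros of $g$. The first lemma shows that its Fourier coefficients are nevertheless close to those of a quadratic polynomial. The proof uses the Bessel integral that Kluyver \cite{Kl} introduced for planar random walks.

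\begin{Lemma}\label{l1}
We have $0\leq w\leq4R^2$ and
$$w=1-\beta(|g|^2-1)+f,$$
where $f$ is real and $\|\widehat f\|_4\leq C/m$.
\end{Lemma}

\begin{proof}
We start from the Gaussian integral
\begin{equation}\label{gauss}
\exp(-R^2|g|^2)=\frac1{4\pi R^2}\int_{\C}e^{-|u|^2/(4R^2)}\prod_{j=1}^m\exp\big(\ii c_j\mathrm{Re}(\bar u\zeta_j)\big)\,du.
\end{equation}
Insert the expansion $\exp(\ii x\cos\psi)=\sum_{r\in\Z}\ii^rJ_r(x)e^{\ii r\psi}$ and integrate over the argument of $u$. This shows that $\widehat w$ vanishes outside $V=\{\nu:\sum_j\nu_j=0\}$, and that for $\nu\in V$
\begin{equation}\label{bessel}
R^2Z\,\widehat w(\nu)=\frac12\int_0^\infty e^{-\rho^2/(4R^2)}b_\rho(\nu)\,\rho\,d\rho,\qquad b_\rho(\nu)=\prod_jJ_{\nu_j}(c_j\rho).
\end{equation}
Since $\sum_rJ_r(x)^2=1$, we have $\|b_\rho\|_2\leq1$. Hence on any set of indices the $l_4$ norm of $b_\rho$ is at most the square root of its $l_\infty$ norm.

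Let $\mathbf e_1,\ldots,\mathbf e_m$ be the standard basis of $\Z^m$. Define
$$b^0_\rho(0)=e^{-\rho^2/4},\qquad b^0_\rho(\mathbf e_i-\mathbf e_j)=-\frac{\rho^2}4c_ic_je^{-\rho^2/4}\quad(i\neq j),$$
and $b_\rho^0=0$ elsewhere. We claim that
\begin{equation}\label{claim}
\int_0^\infty\|b_\rho-b_\rho^0\|_{l_4(V)}\,\rho\,d\rho\leq C/m.
\end{equation}

Suppose first that $y=K\rho/\sqrt m\leq1$, so that $|c_j\rho|\leq y\leq1$. For $|x|\leq1$ the power series of the Bessel functions give
\begin{gather*}
|J_r(x)|\leq|x|^{|r|}e^{-x^2/4},\qquad 0\leq J_0(x)=e^{-x^2/4}(1+O(x^4)),\\
J_{\pm1}(x)=\pm\tfrac x2e^{-x^2/4}(1+O(x^2)).
\end{gather*}
The numbers $J_0(c_j\rho)e^{c_j^2\rho^2/4}$ lie in $[0,1]$, so a product of any of them differs from $1$ by at most $Cmy^4$. Therefore $|b_\rho-b^0_\rho|$ is at most $Cmy^4e^{-\rho^2/4}$ at $\nu=0$. It is at most $Cy^2(y^2+my^4)e^{-\rho^2/4}$ at each of the fewer than $m^2$ points $\mathbf e_i-\mathbf e_j$. Every other $\nu\in V$ has $\|\nu\|_1\geq4$, and so $|b_\rho(\nu)|\leq y^4e^{-\rho^2/4}$. These points contribute at most $y^2e^{-\rho^2/8}$ to the $l_4$ norm. Altogether,
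$$\|b_\rho-b^0_\rho\|_{l_4(V)}\leq Cm^{-1}(1+\rho^6)e^{-\rho^2/8}.$$

Now let $\rho>\sqrt m/K$. Then $|c_j\rho|\geq\rho/(K\sqrt m)\geq K^{-2}$. Landau \cite{La} proved that $|J_r(x)|\leq0.79|x|^{-1/3}$ for all integers $r$ and real $x\neq0$. Together with the bound for $|x|\leq1$, this gives $|J_r(x)|\leq\lambda_0$ for $|x|\geq K^{-2}$, where $\lambda_0<1$ depends only on $K$. Using Landau's bound for $18$ factors and $\lambda_0$ for the others, we obtain
$$\|b_\rho\|_4\leq\|b_\rho\|_\infty^{1/2}\leq\lambda_0^{m/2-9}(K\sqrt m/\rho)^3.$$
Also $\|b_\rho^0\|_4\leq(1+\rho^2/4)e^{-\rho^2/4}$. The contribution of this range to \eqref{claim} is thus exponentially small in $m$, and the claim follows.

With $b^0_\rho$ in place of $b_\rho$, the right side of \eqref{bessel} equals $\beta$ at $0$ and $-\beta^2c_ic_j$ at $\mathbf e_i-\mathbf e_j$. By \eqref{claim} and Minkowski's inequality,
$$R^2Z\,w=\beta\big(1-\beta(|g|^2-1)\big)+f_0,\qquad\|\widehat{f_0}\|_4\leq C/m.$$
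Taking means gives $R^2Z=\beta+O(1/m)\geq1/4$, so $w\leq4R^2$. The Fourier coefficients of $1-\beta(|g|^2-1)$ have $l_4$ norm at most $2$. Dividing by $R^2Z$ completes the proof.
\end{proof}

We next pass from the torus to $\Z_L$. Given $a_1,\ldots,a_m\in\Z_L$, put
$$\zeta(\xi)=\big(e(a_j\xi/L)\big)_{j=1}^m,\quad G(\xi)=g(\zeta(\xi)),\quad\phi(\tau)=\frac1L\sum_{\xi\in\Z_L}f(\zeta(\xi))\,e(\tau\xi/L).$$
To control $\phi$ we use the fourth moment identity behind Gowers' uniformity norm \cite{Go}.

\begin{Lemma}\label{l2}
The points $a_1,\ldots,a_m$ can be chosen with the following properties.
\begin{description}
\item[{\rm(i)}] The differences $a_i-a_j$, $i\neq j$, are nonzero and pairwise distinct.
\item[{\rm(ii)}] Each $\tau\in\Z_L$ has at most $20^4$ representations $\tau=a_i-a_j+a_{i'}-a_{j'}$ with $\{i,i'\}\cap\{j,j'\}=\emptyset$.
\item[{\rm(iii)}] $|G(\xi)|^2\leq8\log L$ for all $\xi$.
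\item[{\rm(iv)}] $\sum_\tau|\phi(\tau)|^4\leq m^{-7/2}$.
\end{description}
\end{Lemma}

\begin{proof}
Choose the $a_j$ independently and uniformly. We show that each property fails with probability $o(1)$.

A linear equation in which some $a_j$ has coefficient $\pm1$ or $\pm2$ holds with probability at most $2/L$, even after conditioning on the other variables. Hence (i) fails with probability $O(m^4/L)$.

Call a sequence of representations of $\tau$ as in (ii) \emph{fresh} if each one contains an index absent from the earlier ones. By conditioning in reverse order, the probability that some $\tau$ has a fresh sequence of length six is at most $Lm^{24}(2/L)^6=O(1/m)$. Otherwise, a maximal fresh sequence for $\tau$ involves at most $20$ indices, and every representation of $\tau$ uses only these. This gives (ii).

For $\xi\neq0$ the coordinates of $\zeta(\xi)$ are independent with mean zero, and $|G(0)|\leq1$ by \eqref{h1}. Hoeffding's inequality therefore gives $\Pr(|G(\xi)|>\lambda)\leq4e^{-\lambda^2/4}$ for every $\xi$. A union bound proves (iii). Since $|f|\leq4R^2+2+|g|^2$, we also get
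\begin{equation}\label{mom}
\E|f(\zeta(\xi))|^4\leq CR^8\qquad(\xi\in\Z_L).
\end{equation}

For (iv), let $H(\zeta,\zeta',\zeta'')=f(\zeta)f(\zeta')f(\zeta'')f(\zeta\zeta'\overline{\zeta''})$, where products in $\T^m$ are coordinatewise. Orthogonality of characters gives
\begin{equation}\label{u2}
\sum_\tau|\phi(\tau)|^4=\frac1{L^3}\sum_{\xi_1,\xi_2,\xi_3}H\big(\zeta(\xi_1),\zeta(\xi_2),\zeta(\xi_3)\big),\qquad\int_{\T^{3m}}H=\|\widehat f\|_4^4.
\end{equation}
Put $D=\lceil\ell^5\rceil$. In \eqref{gauss}, discard the region $|u|>2\ell^4$, whose Gaussian measure is $e^{-\ell^2}$. In the remaining region, replace each factor of the product by its Taylor polynomial of degree $D$. The error in one factor is at most $(2\ell^4)^{D+1}/(D+1)!\leq e^{-D}$. It follows that $f$ is uniformly within
$$4R^2\big(e^{-\ell^2}+2me^{-D}\big)\leq L^{-2}$$
of a trigonometric polynomial of degree at most $D$ in each variable. As $\|f\|_\infty\leq4\ell^6+2+m$, condition \eqref{h2} gives $4(\|f\|_\infty+1)^3\leq L$. So $H$ is uniformly within $1/L$ of a trigonometric polynomial $\widetilde H$ of degree at most $2D$ in each variable.

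Call $(\xi_1,\xi_2,\xi_3)$ \emph{generic} if $r_1\xi_1+r_2\xi_2+r_3\xi_3\neq0$ for every nonzero integer vector $r$ with $\|r\|_\infty\leq2D$. At a generic triple, every nonconstant monomial of $\widetilde H$ has expectation zero. The corresponding summand in \eqref{u2} then has expectation at most $\|\widehat f\|_4^4+2/L$. The proportion of other triples is at most $(4D+1)^3\cdot2D/L$. For these the expectation is at most $CR^8$, by \eqref{mom} and H\"older's inequality. Lemma \ref{l1} and \eqref{h2} now yield
$$\E\sum_\tau|\phi(\tau)|^4\leq Cm^{-4}+C\ell^{44}/L\leq Cm^{-4}.$$
Markov's inequality proves (iv).
\end{proof}

From now on the $a_j$ are fixed as in Lemma \ref{l2}. The next lemma is the reason why the shifts of the null vector do not spoil the isometry constant. Its edge count follows the common neighbour argument of K\H{o}v\'ari, S\'os and Tur\'an \cite{KST}.

\begin{Lemma}\label{l3}
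For every $s$-sparse unit vector $v\in\C^L$,
$$-Cm^{-1/12}\leq\frac1L\sum_\xi\big(|G(\xi)|^2-1\big)|\widehat v(\xi)|^2\leq\theta+Cm^{-1/12}.$$
\end{Lemma}

\begin{proof}
Let $T$ be the support of $v$, so $|T|\leq Km$. The sum equals $\sum_{p,p'\in T}\Gamma_{pp'}v_p\overline{v_{p'}}$, where $\Gamma_{pp'}=c_ic_j$ if $p'-p=a_i-a_j$ with $i\neq j$, and $\Gamma_{pp'}=0$ if there is no such pair. In the first case we call $\{p,p'\}$ an edge. The matrix $\Gamma$ is symmetric, and its entries have modulus at most $K^2/m$.

Let $\mathcal A=\{a_1,\ldots,a_m\}$. Call the sets $y+\mathcal A$ and $y-\mathcal A$, $y\in\Z_L$, \emph{cliques}. Within such a clique, give the point $y\pm a_i$ the label $c_i$. For two distinct points of $T$ in a clique, the entry of $\Gamma$ is the product of their labels. By (i), two distinct cliques of the same sign share at most one point, and two cliques of opposite signs share at most two.

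A clique is \emph{heavy} if it contains at least $m^{2/3}$ points of $T$. Any $h$ heavy cliques cover at least $hm^{2/3}-h^2$ points of $T$. This exceeds $Km$ when $h=\lceil2Km^{1/3}\rceil$, so there are $O(m^{1/3})$ heavy cliques. The set $X$ of points lying in two or more of them therefore has size $O(m^{2/3})$.

The sets $(Q\cap T)\setminus X$, for heavy cliques $Q$, are disjoint. Let $\Gamma^0$ keep those entries of $\Gamma$ whose two indices lie in the same one of these sets. Each diagonal block of $\Gamma^0$ is a matrix $uu^T$ with its diagonal removed, where $u$ consists of at most $s$ different coordinates of $c$. Hence the eigenvalues of $\Gamma^0$ lie in $[-K^2/m,\theta]$.

A nonzero entry of $\Gamma-\Gamma^0$ comes from an edge that meets $X$, or from a \emph{light} edge, meaning one contained in no heavy clique. There are $O(m^{5/3})$ edges of the first kind. To count the light edges, fix distinct $p,p'\in T$, and suppose that $x\in T$ is joined to both by light edges. Write
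$$x-p=a_i-a_j,\qquad p'-x=a_{i'}-a_{j'}.$$
By (ii), at most $20^4$ such $x$ have $\{i,i'\}\cap\{j,j'\}=\emptyset$. For the others, $i=j'$ or $i'=j$. Then $p,x,p'$ all lie in $(p-a_j)+\mathcal A$ or in $(p+a_i)-\mathcal A$, respectively, and that clique is not heavy. At most two cliques contain both $p$ and $p'$, so there are at most $2m^{2/3}$ such $x$. The degrees in the graph of light edges thus satisfy
$$\sum_{x\in T}\deg(x)(\deg(x)-1)\leq|T|^2\big(20^4+2m^{2/3}\big).$$
By the Cauchy--Schwarz inequality, $\sum_x\deg(x)=O(m^{11/6})$. The Frobenius norm of $\Gamma-\Gamma^0$ is therefore $O(m^{11/12}/m)$, which proves the lemma.
\end{proof}

To reach signal lengths that are nearly linear in the sparsity, we need a fractional version of sparsity. Like the polytope lemmas of \cite{CZ,CL}, the following argument writes a vector as an average of sparser ones.

\begin{Lemma}\label{l4}
Let $E$ be a Hermitian matrix with zero diagonal, let $s\geq2$ and $\lambda\geq0$, and suppose that $\langle Eu,u\rangle\leq\lambda\|u\|_2^2$ for all $s$-sparse $u$. Let $r_p\in[0,1]$ satisfy $\sum_pr_p\leq s$, and let $v_p=0$ whenever $r_p=0$. Then
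$$\langle Ev,v\rangle\leq\frac{\lambda}{1-s^{-1/2}}\sum_{r_p>0}\frac{|v_p|^2}{r_p}.$$
\end{Lemma}

\begin{proof}
Let $u$ be supported in a set of size $j>s$. Averaging the hypothesis over the restrictions of $u$ to the $s$-element subsets gives
$$\frac{s(s-1)}{j(j-1)}\langle Eu,u\rangle\leq\lambda\frac sj\|u\|_2^2.$$
So for every $j$, a vector supported in a set of size $j$ satisfies
\begin{equation}\label{grow}
\langle Eu,u\rangle\leq\lambda\,\frac{\max\{s-1,j-1\}}{s-1}\,\|u\|_2^2.
\end{equation}
Select each index $p$ independently with probability $r_p$. Put $u_p=v_p/r_p$ if $p$ is selected and $u_p=0$ otherwise. Since $E$ has zero diagonal, $\E\langle Eu,u\rangle=\langle Ev,v\rangle$. Let $Y_p$ be the number of selected indices other than $p$. It is independent of $u_p$, and its mean and variance are at most $s$. Thus $\E\max\{s-1,Y_p\}\leq s+\sqrt s$. Taking expectations in \eqref{grow} gives
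$$\langle Ev,v\rangle\leq\lambda\,\frac{s+\sqrt s}{s-1}\sum_{r_p>0}\frac{|v_p|^2}{r_p},$$
which is the stated bound.
\end{proof}

The last tool is an estimate of Rudelson and Vershynin. For a Hermitian matrix $H$, let $\|H\|_{(j)}$ be the supremum of $|\langle Hx,x\rangle|$ over $j$-sparse unit vectors $x$.

\begin{Lemma}[\cite{RV}; see also \cite{FR}, Lemma 12.36]\label{l5}
There is an absolute constant $C_0$ with the following property. Let $P\geq2$ and $1\leq j\leq P$, let $X_1,\ldots,X_P\in\C^P$ have entries of modulus at most one, and let $\epsilon_1,\ldots,\epsilon_P$ be independent uniform signs. Then
$$\E\Big\|\sum_i\epsilon_iX_iX_i^*\Big\|_{(j)}\leq C_0\sqrt j\,\log^2P\;\Big\|\sum_iX_iX_i^*\Big\|_{(j)}^{1/2}.$$
\end{Lemma}

\section{Main results}\label{main}
We first show that a partial Fourier matrix can imitate the projection $I-\gamma\gamma^T$, both in its restricted eigenvalues and in its null vector. Here $\gamma$ consists of $q$ copies of an arbitrary vector $c$ satisfying \eqref{h1}, placed at suitable positions.

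\begin{Theorem}\label{t1}
For $K\geq1$ and $0<\eta<1$ there are $m_0$ and $C'$ with the following property. Let $m\geq m_0$, let $q$ be a positive integer, put $P=qL$ and $\ell=\log P$, and assume \eqref{h1} and \eqref{h2}. Then there exist distinct $a_1,\ldots,a_m\in\Z_L$, a set $\Lambda\subset\Z_P$ with $|\Lambda|\leq C'mq\log^4P$, and a vector $\gamma'\in\R^P$ with $F_\Lambda\gamma'=0$, such that:
\begin{description}
\item[{\rm(1)}] Every $sq$-sparse $x\in\C^P$ satisfies
$$(1-\theta-\eta)\|x\|_2^2\leq\|F_\Lambda x\|_2^2\leq(1+\eta)\|x\|_2^2.$$
\item[{\rm(2)}] $\|\gamma'-\gamma\|_1\leq\eta\sqrt{mq}$, where $\gamma_p=c_j/\sqrt q$ if $p\equiv a_j\pmod L$, and $\gamma_p=0$ for all other $p\in\Z_P$.
\item[{\rm(3)}] $|\widehat{\gamma'}(\omega)|^2\leq8q\log P$ for all $\omega\in\Z_P$.
\end{description}
\end{Theorem}

\begin{proof}
Take the $a_j$ from Lemma \ref{l2}. We construct a weight on $\Z_L$, lift it to $\Z_P$, and then sample from it.

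Let $v\in\C^L$ be an $s$-sparse unit vector with support $T$. By Lemma \ref{l1},
$$\frac1L\sum_\xi w(\zeta(\xi))|\widehat v(\xi)|^2=1-\frac\beta L\sum_\xi(|G(\xi)|^2-1)|\widehat v(\xi)|^2+\sum_{p,p'\in T}\phi(p-p')v_p\overline{v_{p'}}.$$
Property (iv) and the Cauchy--Schwarz inequality give $\sum_{p,p'\in T}|\phi(p-p')|^2\leq s^{3/2}m^{-7/4}$, so the last term is $O(m^{-1/8})$. The mean of $w(\zeta(\xi))$ over $\Z_L$ is $1+\phi(0)=1+o(1)$. Let $W(\xi)$ be $w(\zeta(\xi))$ divided by this mean, and define the Hermitian matrix $E$ by
$$\langle Ev,v\rangle=\frac1L\sum_\xi(W(\xi)-1)|\widehat v(\xi)|^2\qquad(v\in\C^L).$$
Then $E$ has zero diagonal. By Lemma \ref{l3}, every $s$-sparse unit vector $v$ satisfies
$$-\theta-o(1)\leq\langle Ev,v\rangle\leq o(1).$$
Since $Z^{-1}\leq4R^2$, we also have
\begin{equation}\label{Wb}
0\leq W(\xi)\leq5\ell^6\exp(-\ell^6|G(\xi)|^2).
\end{equation}

Define $\widetilde W$ on $\Z_P$ by $\widetilde W(q\xi)=W(\xi)$, and $\widetilde W(\omega)=1$ if $q$ does not divide $\omega$. Its mean is one. Let $x\in\C^P$ be an $sq$-sparse unit vector. For $p\in\Z_L$ put $v_p=q^{-1/2}\sum_{j\equiv p\ (\mathrm{mod}\ L)}x_j$, and let $qr_p$ be the number of nonzero terms in this sum. Then $r_p\in[0,1]$, $\sum_pr_p\leq s$ and $\sum_{r_p>0}|v_p|^2/r_p\leq1$. Moreover $\widehat x(q\xi)=\sqrt q\,\widehat v(\xi)$. Applying Lemma \ref{l4} to $E$ and to $-E$, we obtain
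\begin{equation}\label{lift}
\frac1P\sum_\omega\widetilde W(\omega)|\widehat x(\omega)|^2=1+\langle Ev,v\rangle\in[1-\theta-o(1),\,1+o(1)].
\end{equation}

Let $n_0=C_1sq\ell^4$, where $C_1\geq1$ will depend only on $\eta$. Put each $\omega$ into $\Lambda$ independently with probability $n_0\widetilde W(\omega)/P$. By \eqref{Wb} this number is at most $5C_1s\ell^{10}/L$, which is less than one for large $m$ by \eqref{h2}. Chebyshev's inequality gives $|\Lambda|=(1+o(1))n_0$ with probability $1-o(1)$.

Define $H$ by $\langle Hx,x\rangle=n_0^{-1}\sum_{\omega\in\Lambda}|\widehat x(\omega)|^2$. The quadratic form of $\E H$ is the left side of \eqref{lift}, so $\|\E H\|_{(sq)}\leq2$. Put $\Delta=\E\|H-\E H\|_{(sq)}$. Symmetrize, and apply Lemma \ref{l5} conditionally on $\Lambda$, with the unselected rows replaced by zero. This gives
$$\Delta\leq\frac{2C_0\sqrt{sq}\,\ell^2}{\sqrt{n_0}}\,\E\|H\|_{(sq)}^{1/2}\leq\frac{2C_0}{\sqrt{C_1}}\sqrt{\Delta+2}.$$
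Choose $C_1$ so large that this forces $\Delta\leq\eta/4$. Then $\|H-\E H\|_{(sq)}\leq\eta/2$ with probability at least $1/2$. Since $\|F_\Lambda x\|_2^2=(n_0/|\Lambda|)\langle Hx,x\rangle$, assertion (1) and the bound on $|\Lambda|$ hold with probability at least $1/2-o(1)$.

Finally, $\widehat\gamma(q\xi)=\sqrt q\,G(\xi)$, and $\widehat\gamma$ vanishes off the multiples of $q$. Obtain $\gamma'$ from $\gamma$ by setting its Fourier transform to zero on $\Lambda\cup(-\Lambda)$. Then $\gamma'$ is real, $F_\Lambda\gamma'=0$, and (3) follows from (iii). By Parseval's identity,
$$\|\gamma-\gamma'\|_1^2\leq P\|\gamma-\gamma'\|_2^2\leq2\sum_{\omega\in\Lambda}|\widehat\gamma(\omega)|^2.$$
If $|G(\xi)|^2\geq\ell^{-5}$, then \eqref{Wb} gives $W(\xi)|G(\xi)|^2\leq5\ell e^{-\ell}$. Hence
$$\E\sum_{\omega\in\Lambda}|\widehat\gamma(\omega)|^2=\frac{n_0}L\sum_\xi W(\xi)|G(\xi)|^2\leq n_0\big(\ell^{-5}+5\ell e^{-\ell}\big)\leq\frac{2C_1Kmq}{\ell}.$$
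By Markov's inequality, the probability of (2) tends to one as $m\to\infty$. For large $m$, some $\Lambda$ therefore has all the required properties.
\end{proof}

\begin{Remark}
On $sq$-sparse unit vectors, the quadratic form of $I-\gamma\gamma^T$ has minimum $1-\theta$ and maximum $1$. Theorem \ref{t1} reproduces these bounds up to $\eta$, although the null space of $F_\Lambda$ has dimension $P-|\Lambda|$ and contains every shift of $\gamma'$.
\end{Remark}

We now apply Theorem \ref{t1} to a slight modification of the null vector used in \cite{CZ,CL}.

\begin{Theorem}\label{t2}
Let $t>0$ and $0<\varepsilon\leq1$, and let $\delta^*$ be given by \eqref{star}. There are constants $k_0,C$ depending only on $t,\varepsilon$, and $\kappa_t>0$ depending only on $t$, with the following property. Let $k\geq k_0$, $d\geq1$ and $N=Pd$, where either
\begin{description}
\item[{\rm(a)}] $P$ is any integer with $P\geq k^5$, or
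\item[{\rm(b)}] $P$ is a power of two with $P\geq k\log^{45}k$.
\end{description}
Then there is a union $\Omega\subset\Z_N$ of residue classes modulo $P$, with $|\Omega|\leq Ckd\log^4P$, such that $A=\sqrt{1+\delta^*}\,F_\Omega$ satisfies the following for every partition $\mathcal I=\{d_1,\ldots,d_M\}$ with all $d_i\leq d$.
\begin{description}
\item[{\rm(1)}] $\delta_{tk|\mathcal I}(A)<\delta^*+\varepsilon$, for real and for complex signals.
\item[{\rm(2)}] There are $x_0,x_1\in\R^N$ such that $x_0$ is nonzero and block $k$-sparse, and
$$Ax_1=Ax_0,\qquad\|x_1\|_{2,1}\leq(1-\varepsilon/20)\|x_0\|_{2,1}.$$
\item[{\rm(3)}] In case {\rm(a)}, let $B\in\C^{r\times N}$ be any matrix with
$$r\leq\kappa_t\,\varepsilon^2\,\frac{kN}{M\log P}.$$
Then the vectors in {\rm(2)} can be chosen so that also $Bx_1=Bx_0$.
\end{description}
\end{Theorem}

\begin{proof}
Put $\alpha=\delta^*/(1-\delta^*)$ if $t\geq4/3$, and $\alpha=1$ otherwise. In both cases $\alpha\geq1$, and substitution of \eqref{star} gives
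\begin{equation}\label{theta}
\theta^*:=\frac{1+(t-1)/\alpha^2}{1+1/\alpha}=\frac{2\delta^*}{1+\delta^*}.
\end{equation}
Let $\sigma=\varepsilon/10$ and $\eta=\sigma/(4(1+\alpha))$. Let $k_*\geq(t+1)/\sigma$ be a large integer depending only on $t$ and $\varepsilon$, and take $k_0\geq k_*$ larger still. In case (a) put $q=1$. Otherwise let $q$ be the power of two with $k_*\leq k/q<2k_*$, which divides $P$. Define
$$L=P/q,\quad k_1=\lfloor k/q\rfloor,\quad k_2=\lfloor(1-\sigma)\alpha k_1\rfloor,\quad m=k_1+k_2,\quad s=\lceil tk/q\rceil.$$
Let $\mu^2=k_1+k_2/\alpha^2$, so that $k_1\leq\mu^2\leq m\leq(1+\alpha)k_1$. Let $c$ have $k_1$ entries of modulus $1/\mu$ and $k_2$ entries of modulus $1/(\alpha\mu)$. Choose each sign opposite to that of the preceding partial sum, so that $|\sum_jc_j|\leq1$.

For $k_0$ large we have $L\geq k_1^4\max\{k_1,\log^{44}P\}$. In case (a) this holds because $P^{1/5}\geq\max\{k,\log^{44}P\}$. In case (b) it holds because $k_1<2k_*$ and $L\geq P/k$, while $P/(k\log^{44}P)\geq2^{-44}\log k$ for large $k$. Thus \eqref{h1} and \eqref{h2} hold with $\ell=\log P$ and with $K$ depending only on $t$. If $k_*$ is large enough, Theorem \ref{t1} applies and provides $\Lambda$, $\gamma$ and $\gamma'$.

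The sum of any $s$ of the numbers $\mu^2c_j^2$ is at most $k_1(1+(t-1)/\alpha^2)+t+1$. Also $\mu^2\geq(1-\sigma)k_1(1+1/\alpha)$, since $\sigma k_1\geq1$. Hence
\begin{equation}\label{th2}
\theta\leq\frac{\theta^*}{1-\sigma}+\frac{t+1}{k_1}\leq\theta^*+3\sigma.
\end{equation}

Let $\Omega=\{\omega\in\Z_N:\omega\bmod P\in\Lambda\}$. Then $|\Omega|=d|\Lambda|\leq Ckd\log^4P$. We use the standard decomposition of multi-coset sampling \cite{FB,ME}. Index $x\in\C^N$ by $0,\ldots,N-1$, and for $0\leq b<d$ define $x^{(b)}\in\C^P$ by $x^{(b)}_p=x_{b+dp}$. For $0\leq\xi<P$ and $0\leq j<d$,
$$\widehat x(\xi+Pj)=\sum_{b=0}^{d-1}e(bj/d)\,e(b\xi/N)\,\widehat{x^{(b)}}(\xi).$$
Parseval's identity in the variable $j$ gives
\begin{equation}\label{split}
\|F_\Omega x\|_2^2=\sum_{b=0}^{d-1}\|F_\Lambda x^{(b)}\|_2^2.
\end{equation}
A block of length at most $d$ meets each residue class modulo $d$ at most once. So if $x$ is block $\lceil tk\rceil$-sparse, every $x^{(b)}$ is $sq$-sparse. For such $x$, Theorem \ref{t1}(1), \eqref{th2} and \eqref{split} give
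\begin{equation}\label{unit}
(1-\theta^*-4\sigma)\|x\|_2^2\leq\|F_\Omega x\|_2^2\leq(1+\sigma)\|x\|_2^2.
\end{equation}
By \eqref{theta}, $(1+\delta^*)(1-\theta^*)=1-\delta^*$. Therefore $\delta_{tk}\leq\delta^*+8\sigma$, which proves (1).

Define $h\in\R^N$ by $h^{(0)}=\mu\sqrt q\,\gamma'$ and $h^{(b)}=0$ for $b\neq0$. Let $h_\tau$ be its cyclic shift by $\tau\in\Z_N$. By \eqref{split} we have $Ah=0$, and hence $Ah_\tau=0$ for every $\tau$. The vector $\mu\sqrt q\,\gamma$ has $k_1q$ entries of modulus $1$ and $k_2q$ further entries of modulus $1/\alpha$. Let $x_0$ carry the first $k_1q$ entries, placed and shifted in the same way as $h_\tau$, and write $h_\tau=x_0-u$. The nonzero entries of $x_0$ lie in one residue class modulo $d$, and hence in different blocks. So $x_0$ is block $k$-sparse and $\|x_0\|_{2,1}=k_1q$. By Theorem \ref{t1}(2),
\begin{equation}\label{ub}
\|u\|_{2,1}\leq\|u\|_1\leq k_2q/\alpha+\eta mq\leq(1-3\sigma/4)k_1q.
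\end{equation}
Taking $x_1=u$, for any $\tau$, proves (2).

For (3) we have $q=1$ and $k_1=k$. All null spaces below are taken in $\R^N$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $\ker A\cap\ker B$ inside $\ker A$. Its rank is at most $2r$. The circulant matrix $N^{-1}\sum_\tau h_\tau h_\tau^T$ has eigenvalues
$$\frac{|\widehat h(\omega)|^2}N=\frac{\mu^2|\widehat{\gamma'}(\omega\bmod P)|^2}N\leq\frac{8m\log P}N,$$
by Theorem \ref{t1}(3). The average of $\|\Pi h_\tau\|_2^2$ over $\tau$ is therefore at most $16rm\log P/N$. Put $\kappa_t=1/(25600(1+\alpha))$. For some $\tau$ we then have
$$\|\Pi h_\tau\|_{2,1}^2\leq M\|\Pi h_\tau\|_2^2\leq16\kappa_t\varepsilon^2(1+\alpha)k^2=(\sigma k/4)^2.$$
For this $\tau$, set $x_1=u+\Pi h_\tau$. Then $x_0-x_1=h_\tau-\Pi h_\tau$ lies in $\ker A\cap\ker B$. By \eqref{ub}, $\|x_1\|_{2,1}\leq(1-\sigma/2)k$, and the proof is complete.
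\end{proof}

\begin{Remark}
Assertion (2) excludes both exact and stable recovery. If $y=Ax_0+z$ with $\|z\|_2\leq\varrho$, then $x_1$ is feasible for \eqref{prog}. Every minimizer $x^\#$ therefore satisfies $\|x^\#-x_0\|_{2,1}\geq\varepsilon\|x_0\|_{2,1}/20$, however small $\varrho$ is. Assertion (3) gives the same conclusion when the rows of $B$ are appended to $A$.
\end{Remark}

\begin{Remark}
Suppose that all blocks have length $d$, so that $N/M=d$. Any matrix with $\delta_{tk}<1$ has at least $tkd$ rows, so for small $\varepsilon$ the size of $\Omega$ is optimal up to a factor $O_{t,\varepsilon}(\log^4P)$. A Gaussian matrix $B$ with $O(kd+k\log P)$ rows gives uniform recovery by itself \cite{EM}. Hence, for $d\geq\log P$, the bound on $r$ is optimal up to a factor $O_{t,\varepsilon}(\log P)$.
\end{Remark}

\begin{Remark}
As in \eqref{old}, the factor $\sqrt{1+\delta^*}$ centres the restricted eigenvalues at $1$, and it has no effect on noiseless recovery. Our sharpness statement concerns the class of constant multiples of partial Fourier matrices. If the columns are required to have norm exactly one, \eqref{unit} gives $\delta_{tk}(F_\Omega)<2\delta^*/(1+\delta^*)+\varepsilon$. We do not claim that this value is optimal for that normalization.
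\end{Remark}

\section{Conclusion}\label{con}
We have shown that the constant $\delta^*(t)$ in the block RIP condition for mixed $l_2/l_1$ minimization cannot be increased by restricting to scaled partial Fourier matrices, even multi-coset matrices with nearly the smallest possible number of rows. The examples exist for large $k$, blocks of length at most $d$, and $N=Pd$, where $P\geq k^5$ or $P\geq k\log^{45}k$ is a power of two. In the first range, with blocks of length $d$, they withstand any $\kappa_t\varepsilon^2kd/\log P$ additional linear measurements. The exponents $5$ and $45$ have not been optimized. We do not know whether such examples exist for prime $P$ nearly linear in $k$, or whether the factor $\log P$ can be removed from Theorem \ref{t2}(3).

\end{document}
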